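# Guarding an Impermeable Convex Target from a Single Attacker in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper solves the Game of Kind in which a faster defender guards a compact convex planar target that he may not cross. No smoothness or symmetry of the target is assumed. Since the target is also an obstacle, Isaacs' dominance region does not decide the game. Neither does the best route chosen in advance, because the defender can gain by postponing his choice of side. We prove that one postponement always suffices. Whenever the defender can win, he can do so by running straight toward a single waypoint and committing to a route by the time he reaches it. This gives a barrier function in semi-analytical form: a maximum, over a planar set of waypoints, of the value of a convex problem. When this function is negative, a topological argument and Kirszbraun's extension theorem yield a strategy with which the attacker defeats every defense. A closed-form example shows that the true barrier can lie strictly between the two simpler predictions.

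## I. Introduction

Target guarding is one of the founding problems of differential game theory [1]. Its standard solution is geometric: the attacker wins if the target meets her dominance region, the set of points that she can reach before the defender. Lee and Bakolas [2] turned this rule into a single barrier function for all closed convex targets. The method has since been justified for teams of defenders [3], for positional feedback [4], and for discrete decision times [5].

The solution in [2] assumes that the defender can pass through the target. This rules out a building, an island, or a no-fly zone. Shishika and Kumar [6] solve the game for arbitrary convex shapes when the defender is confined to the perimeter. Less is known about a free defender who must avoid obstacles. Chen *et al.* [7] give a numerical solution and a conservative path-defense method, and Oyler *et al.* [8] construct dominance regions. Huang *et al.* [9] show that a nonanticipative defender cannot always enforce these regions, and they give a sufficient condition for a single corner. Yan *et al.* [10] obtain sufficient winning conditions among polygons, including one for a two-stage defense.

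We give a necessary and sufficient winning condition for every impermeable convex body in the plane, every speed ratio below one, and every initial state. To our knowledge, no such condition was available. The main difficulty is necessity, since a defender could follow a curved path and revise his plan indefinitely. We show that he gains nothing by doing so.

Several ingredients are borrowed. Parallel pursuit is classical [11], and the breaching-point functions in (3) come from perimeter defense [6]. Our max–min formula resembles one step of the programmed iteration method [12]. Nonpositive curvature was applied to pursuit in [13], and delayed strategies are used as in [14]. The new element is the construction of an attack from the failure of all waypoints.

Section II formulates the game, and Section III gives its barrier function. Section IV constructs the winning strategies. Section V treats an example, and Section VI concludes.

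## II. Problem Formulation

### A. Notation

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The nearest-point projection onto a closed convex set $C$ is $\mathbf{Proj}_C$. We set $n_\theta=(\cos\theta,\sin\theta)$ and $\tau_\theta=(-\sin\theta,\cos\theta)$.

We use Kirszbraun's theorem [15]: a $\nu$-Lipschitz map from a subset of $\mathbb R^2$ to $\mathbb R^2$ has a $\nu$-Lipschitz extension to $\mathbb R^2$.

### B. Target-Defense Differential Game with an Impermeable Target

The target $\Omega\subset\mathbb R^2$ is compact and convex, with nonempty interior and perimeter $\ell$. Let $X=\mathbb R^2\setminus\operatorname{int}\Omega$, with shortest-path distance $d_X$. The defender $P$ and the attacker $E$ follow Lipschitz paths with
$$\|\dot x_P\|\le1,\qquad x_P(t)\in X,\qquad \|\dot x_E\|\le\gamma,$$
where $0<\gamma<1$. They start at $p\in X$ and $e\notin\Omega$.

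The attacker wins a play if she reaches $\Omega$ at a finite time and the players have not met at or before that time. Otherwise the defender wins.

A strategy is a nonanticipative map from the opponent's paths to one's own. A player *wins the game* if some strategy wins against every path. Our strategies for $E$ use only delayed observations. They therefore generate a play against any strategy of $P$, which excludes a winning strategy for $P$.

### C. Unwinding the Game Space

Routes around $\Omega$ are distinguished by passing to the universal cover $\tilde X$ of $X$, with length metric $d$. A closed Jordan domain with rectifiable boundary is CAT(0) in its length metric [16]. Hence $X$ is locally CAT(0), and $\tilde X$ is CAT(0) by the Cartan–Hadamard theorem [17, II.4.1]. In particular, geodesics are unique, $d$ is jointly convex along geodesics, and nearest points in closed convex sets are unique [17, II.2]. Closed balls of $\tilde X$ are compact.

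In Euclidean expressions, a point of $\tilde X$ stands for its planar image. The boundary of $\tilde X$ is a geodesic $z(s)$, $s\in\mathbb R$, parametrized counterclockwise by arc length. Let $x^{(k)}$ be $x$ advanced by $k$ turns, and put $\rho_x(s)=d(x,z(s))$. Then $\rho_{x^{(k)}}(s)=\rho_x(s-k\ell)$.

*Visibility.* An *element* is a pair $(s,\theta)$ such that $n_\theta$ is an outer normal at $z(s)$, with $\theta\in\mathbb R$ lifted so as to increase with $s$. Its supporting line $L_\theta$ bounds a closed outer half-plane $H_\theta$. We regard $H_\theta$ as a convex subset of $\tilde X$ containing $z(s)$.

The angles with $x\in H_\theta$ form an interval $[\theta^-(x),\theta^+(x)]$ of length less than $\pi$. We say that $x$ *sees* $s$ if $x\in H_\theta$ for some element $(s,\theta)$. These $s$ form an interval $[t^-(x),t^+(x)]$ of length less than $\ell$, on which $\rho_x(s)=\|x-z(s)\|$.

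Beyond this interval, geodesics follow a tangent and then the boundary. Thus there are 1-Lipschitz functions $m,M$ on $\tilde X$ with
$$\rho_x(s)=s-m(x)\quad(s\ge t^+(x)),\qquad \rho_x(s-\ell)=M(x)-s\quad(s\le t^-(x)+\ell).\tag{1}$$
These are the lengths of the counterclockwise and clockwise routes to a hidden point. They agree at $a(x)=(m(x)+M(x))/2$. A segment is strictly shorter than any other route, and $\rho_x$ is convex, so
$$t^+(x)<a(x)<t^-(x)+\ell,\qquad \rho_x(s)=d_X(x,z(s))\ \text{ on }[a(x)-\ell,a(x)].\tag{2}$$

*Incidence.* For an element $(s,\theta)$ and $x\ne z(s)$, define
$$c_x(s,\theta)=\frac{\langle z(s)-x,\tau_\theta\rangle}{\|z(s)-x\|}\quad\text{if }x\in H_\theta.$$
Set $c_x=1$ if $\theta>\theta^+(x)$, and $c_x=-1$ if $\theta<\theta^-(x)$. This function is jointly continuous and is nondecreasing along the ordered elements. At the first and last elements over $s$, it equals the left and right derivatives of $\rho_x$.

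*Caps.* The *cap* $K(x)$ is the union of the segments from $x$ to the boundary points that it sees. There is a 1-Lipschitz retraction of $\tilde X$ onto $Z(x)=K(x)\cup z(\mathbb R)$. To obtain it, lift the planar projection onto $\operatorname{conv}(\Omega\cup\{x\})$, and then flatten all other copies of the cap by $\mathbf{Proj}_\Omega$. Hence $Z(x)$ is convex. It follows that, for $y\in K(x)$, the function $\rho_y$ has slope $-1$ before $t^-(x)$ and slope $1$ after $t^+(x)$.

*Unrolling.* Take elements $(r_2,\theta_2)\le(r_1,\theta_1)$, and put $u_1=\tau_{\theta_1}$ and $u_2=-\tau_{\theta_2}$. The complement of $\bigcup_{\theta_2\le\theta\le\theta_1}H_\theta$ has two parts, whose frontiers lie in the rays $z(r_i)+\mathbb R_{\ge0}u_i$.

Define $\Psi:\tilde X\to\mathbb R^2$ to be the planar image on the union, and $z(r_i)+\rho_x(r_i)u_i$ at a point $x$ of the $i$-th part. The formulas agree on the rays, so $\Psi$ is 1-Lipschitz. It lays the two tails of the boundary isometrically along these rays.

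## III. Game of Kind

### A. Isaacs' Geometric Method and Committed Routes

For $x,y\in\tilde X$, let
$$I(x,y)=\{s\in\mathbb R:\rho_y(s)<\gamma\rho_x(s)\}.$$
These are the boundary points that an attacker at $y$ reaches first if the defender commits to the routes issuing from the lift $x$.

**Proposition 1.** *The set $I(x,y)$ is an interval. If it is nonempty, it contains a parameter seen by $y$.*

*Proof.* The function $\psi=\gamma\rho_x-\rho_y$ increases before $t^-(y)$ and decreases after $t^+(y)$. This gives the second claim. For the first, let $s'<s<s''$ with $\psi(s'),\psi(s'')>0$.

Suppose first that $x\in H_\theta$ for an element $(s,\theta)$. If $y\notin H_\theta\setminus L_\theta$, then $\rho_y$ has slope $1$ after $s$ or slope $-1$ before $s$. Monotonicity then gives $\psi(s)>0$.

Otherwise, the geodesics from $y$ to $z(s')$ and $z(s'')$ meet $L_\theta$ at points $w',w''$ with $z(s)\in[w',w'']$. We have
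$$\|y-w''\|+\rho_{w''}(s'')=\rho_y(s'')<\gamma\|x-w''\|+\gamma\rho_{w''}(s'').$$
So $w''$ lies in the open Apollonius disk $\{w:\|y-w\|<\gamma\|x-w\|\}$. The same holds for $w'$, hence for $z(s)$, and $\psi(s)>0$.

Now suppose $s>t^+(x)$. By the case just treated, $\psi$ is positive at $\max\{s',t^+(x)\}$. It is concave after $t^+(x)$ by (1), so $\psi(s)>0$. The case $s<t^-(x)$ is symmetric. ∎

Define
$$\sigma^+(y)=\max_s\,\{s-\rho_y(s)/\gamma\},\qquad \sigma^-(y)=\min_s\,\{s+\rho_y(s)/\gamma\}.\tag{3}$$
Both functions are $(1/\gamma)$-Lipschitz, and $\sigma^\pm(z(s))=s$. By joint convexity of $d$, the function $\sigma^+$ is concave and $\sigma^-$ is convex.

**Lemma 1.** *If the players' positions have lifts $x,y$ with $I(x,y)=\varnothing$, then $P$ wins.*

*Proof.* **Step 1: a half-plane position.** Suppose that $x,y\in H_\theta$ and that an element $(s,\theta)$ satisfies
$$\rho_y(s)=\gamma\rho_x(s)>0,\qquad c_y(s,\theta)=\gamma c_x(s,\theta).\tag{4}$$
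Then the closed Apollonius disk $\mathcal A$ is tangent to $L_\theta$ at $z(s)$. It contains $y\notin L_\theta$, so $\mathcal A\subset H_\theta$.

Let $P$ use parallel pursuit, $\dot x_P=\dot x_E+\lambda(y-x)$, where $\lambda(t)>0$ makes his speed one. Then $\lambda\ge(1-\gamma)/\|x-y\|$ and $y+\dot x_E/\lambda\in\mathcal A$. With $\mu=1-\int_0^t\lambda$, we get
$$x_P-x_E=\mu(x-y),\qquad x_E\in\mu y+(1-\mu)\mathcal A,\qquad x_P\in\mu x+(1-\mu)\mathcal A.$$
Thus $P$ stays in $H_\theta$, and $E$ cannot reach $L_\theta$ before capture.

**Step 2: reduction to equality.** The maps $h_\lambda=(1-\lambda)\mathrm{id}+\lambda\mathbf{Proj}_\Omega$, $0\le\lambda\le1$, lift to 1-Lipschitz maps of $\tilde X$ that fix the boundary. The continuous function
$$\lambda\mapsto\min_s\{\rho_{h_\lambda(y)}(s)-\gamma\rho_x(s)\}$$
is nonnegative at $0$ and nonpositive at $1$. Fix a zero $\lambda$.

It suffices to defeat the virtual attacker $h_\lambda(x_E)$ and to stay with her after meeting her, since she coincides with $E$ on the boundary. We may therefore assume that $\rho_y-\gamma\rho_x$ has minimum zero, attained at $s^*$. If $y$ is on the boundary, then $x=y$. So assume $y\notin\Omega$.

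**Step 3: following a route.** The one-sided derivatives at $s^*$ and the intermediate value theorem give an element $(s^*,\theta^*)$ at which $c_y=\gamma c_x$. If $|c_x|<1$ there, Step 1 applies. By symmetry, it remains to treat $c_x=1$.

In this case $\rho_x(s^*)=s^*-m(x)$, and $\gamma$ is a subgradient of $\rho_y$ at $s^*$. Hence $\sigma^+(y)=m(x)$. Put $\theta=\theta^+(x)$ and $r=\min\{s^*,t^+(x)\}$, so that $(r,\theta)\le(s^*,\theta^*)$. Define a unit-speed curve by
$$\xi(s)=z(r)+(s-r)\tau_\theta\quad(s\le r),\qquad \xi(s)=z(s)\quad(s\ge r).$$
Since $x=\xi(m(x))$, the defender can maintain $x_P=\xi(\sigma^+(x_E))$. This intercepts every entry at $z(s)$ with $s\ge r$.

Initially $c_{x_E}(r,\theta)\le\gamma$. An entry with $s<r$ would make this quantity $1$, so it must equal $\gamma$ beforehand. At the first such moment, $\sigma^+(x_E)=r-\rho_{x_E}(r)/\gamma$. The current positions then satisfy (4) at $(r,\theta)$, and $P$ switches to Step 1. ∎

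Fix lifts of $p$ and $e$, and define the *dominance margin* and the *route margin* by
$$B_d=\min_{w\in\partial\Omega}\{d_X(e,w)-\gamma d_X(p,w)\},\qquad B_r=\max_{k\in\mathbb Z}\min_s\{\rho_e(s)-\gamma\rho_{p^{(k)}}(s)\}.$$
Then $B_r\le B_d$. If $B_r\ge0$, the defender wins by Lemma 1. If $B_d<0$, the attacker wins by taking a shortest path to a minimizing point $w$. Indeed, the triangle inequality shows that she reaches each point of that path before $P$ can.

We call the remaining states, those with $B_r<0\le B_d$, *contested*.

### B. Barrier Function

Let $A=[t^-(e),t^+(e)]$.

**Lemma 2.** *In a contested state, exactly one lift of $p$ has $a(p)\in A$. For this lift, $I(p,e)$ and $I(p^{(1)},e)$ are nonempty, and*
$$I(p,e)\subset(a(p),\infty),\qquad I(p^{(1)},e)\subset(-\infty,a(p)).\tag{5}$$

*Proof.* Each $I_k=I(p^{(k)},e)$ is a nonempty interval meeting $A$. By (2) and $B_d\ge0$, it misses $[a(p)+(k-1)\ell,\,a(p)+k\ell]$. It lies to the right of this interval for very negative $k$, and to its left for very positive $k$. Relabel the lifts so that $I_0$ lies to the right and $I_1$ to the left. This is (5).

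Both intervals meet $A$, so $a(p)\in A$. The lift is unique because $A$ is shorter than $\ell$. ∎

From now on we use this lift. Define
$$g(q,f)=\max\{m(q)-\sigma^+(f),\ \sigma^-(f)-M(q)\}$$
and the *waypoint margin*
$$B_w=\max_{q\in K(p)}\ \ \min_{d(e,f)\le\gamma\|q-p\|}g(q,f).\tag{6}$$
Here $P$ runs straight to $q$, while $E$ moves to $f$ and tries to stay ahead of both routes. The inner problem minimizes a convex function over a ball of $\tilde X$. Both extrema are attained, by continuity and compactness.

**Theorem 1.** *Given the game of Section II, define the barrier function*
$$B(p,e)=\begin{cases}B_r,&B_r\ge0,\\ B_w,&B_r<0\le B_d,\\ B_d,&B_d<0.\end{cases}$$
*The winning sets of $P$ and $E$ are, respectively,*
$$\mathcal R_c=\{B\ge0\},\qquad \mathcal R_a=\{B<0\}.$$
*From every state in $\mathcal R_c$, the defender wins by one straight run, possibly of zero length, followed by the strategy of Lemma 1.*

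*Proof.* The uncontested states were settled above. The contested states are settled by Theorems 2 and 3 in Section IV. ∎

**Corollary 1.** *A defender who starts on $\partial\Omega$ wins if and only if he can win without leaving $\partial\Omega$.*

*Proof.* Let $p=z(s_0)$, and suppose that the state is contested. Every waypoint has the form $q=z(s_0+h)$, and by symmetry we may take $h\ge0$. Choose $s\in I(p,e)$, so that $s>a(p)>s_0+h$. Move from $e$ toward $z(s)$ by $\gamma h$, stopping on arrival. The resulting point $f$ satisfies
$$\sigma^+(f)>s_0+h=m(q),\qquad \sigma^-(f)\le\sigma^-(e)+h<M(q).$$
Thus $B_w<0$.

Consequently, $P$ wins exactly when $B_r\ge0$, that is, when $\sigma^+(e)\le s_0\le\sigma^-(e)$ for some lift. He then wins on the perimeter by occupying the parameter in $[\sigma^+(x_E),\sigma^-(x_E)]$ nearest to $s_0$. ∎

The one-on-one game of [6] with a slower attacker is therefore a special case of Theorem 1.

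## IV. Winning Strategies

Throughout this section, the initial state is contested.

### A. Capture Strategy

**Theorem 2.** *Suppose that $B_w\ge0$, and let $q$ attain the maximum in (6). Let $P$ run toward $q$ at full speed and switch to Lemma 1 as soon as $I(x_P,x_E)$ or $I(x_P^{(1)},x_E)$ is empty. The switch occurs no later than his arrival at $q$ and no later than the entry of $E$ into $\Omega$. Hence $P$ wins.*

*Proof.* Consider a moment of the run, up to and including arrival or entry, by which the switch has not occurred. Let $x,y$ be the current positions, and put
$$a=a(x),\qquad D=a-m(x)=M(x)-a,\qquad h=\|q-x\|.$$
The waypoint lies on a segment from $x$ to a boundary point that $x$ sees. By (1), (2) and convexity of $\rho_x$, this gives $h<D$.

We claim that $\rho_y(a)\ge\gamma D$. Otherwise, move from $y$ toward $z(a)$ by $\gamma h$, stopping on arrival. The resulting point $f$ has $d(e,f)\le\gamma\|q-p\|$ and $\rho_f(a)<\gamma(D-h)$. Hence
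$$\sigma^+(f)>m(x)+h\ge m(q),\qquad \sigma^-(f)<M(x)-h\le M(q).$$
This contradicts the choice of $q$.

Thus neither of the two nonempty intervals contains $a$. For each interval, having a point on a given side of $a$ is an open condition in time. By (5) and connectedness, $I(x,y)$ remains to the right of $a$, and $I(x^{(1)},y)$ remains to its left.

If $x=q$, then (1) gives $g(q,y)<0$, again a contradiction. If $y=z(s_0)$, assume by symmetry that $s_0\le a$, and choose $s\in I(x,y)$. The inequalities $s-s_0<\gamma(s-m(x))$ and $s>a$ give $a-s_0<\gamma D$, contrary to the claim. ∎

### B. Attack Strategy

Assume now that $B_w<0$, and write $a=a(p)$. We first select a reply to every waypoint. We then find one waypoint whose reply extends to a strategy against all motions of $P$.

For fixed lifts, the right side of (6) is continuous in $\gamma$. Choose $\nu\in(0,\gamma)$ at which it is still negative, and let $\sigma_\nu^\pm$ denote (3) with $\nu$ in place of $\gamma$. For a small $\delta>0$ and every $q\in K(p)$, the closed convex set
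$$W(q)=\{f:\sigma_\nu^+(f)\ge m(q)+\delta,\ \ \sigma_\nu^-(f)\le M(q)-\delta\}$$
is within distance $\nu\|q-p\|$ of $e$.

Since $m(q)\le t^+(p)<a<t^-(p)+\ell\le M(q)$, we may take $\delta$ so small that $z(a)$ always satisfies both constraints strictly. Then $W(q)$ varies continuously with $q$, and so does its unique nearest point $f=f(q)$ to $e$.

We have $f\in K(e)$. Indeed, the retraction onto $Z(e)$ maps $W(q)$ into itself and does not increase the distance to $e$, so $f\in Z(e)$. If $f=z(s)$ with $s\notin A$, the endpoint of $A$ between $a$ and $s$ would give a closer point of $W(q)$.

The extrema defining $\sigma_\nu^\pm(f)$ are therefore attained in $A$. Consider the intervals
$$J_1=\{s\in A:\rho_f(s)\le\nu(s-m(q))\},\qquad J_2=\{s\in A:\rho_f(s)\le\nu(M(q)-s)\}.$$
Each is defined by a convex inequality that holds strictly somewhere, so its endpoints are continuous in $q$. Let $s_i$ be the point of $J_i$ nearest to
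$$\tfrac12\big(\max_j\min J_j+\min_j\max J_j\big),$$
and put $z_i=z(s_i)$. These choices are continuous in $q$. If the intervals meet, then $s_1=s_2$. Otherwise $s_1,s_2$ are their facing endpoints.

A *fork* consists of a point $q\in K(p)$ and elements $(r_2,\theta_2)\le(r_1,\theta_1)$ such that $p\in H_{\theta_i}$ and $z(r_i)\in q+\mathbb R_{\ge0}u_i$. As before, $u_1=\tau_{\theta_1}$ and $u_2=-\tau_{\theta_2}$. For a fork,
$$m(q)=r_1-\|z(r_1)-q\|,\qquad M(q)=r_2+\ell+\|z(r_2)-q\|.$$
Straightening the two routes from $q$ gives the planar points
$$\begin{aligned}b_1&=q+(s_1-m(q))u_1=z(r_1)+(s_1-r_1)\tau_{\theta_1},\\ b_2&=q+(M(q)-s_2)u_2=z(r_2)+(s_2-\ell-r_2)\tau_{\theta_2}.\end{aligned}$$
The coefficients of $u_1,u_2$ are nonnegative, and our choices give
$$\|e-f\|\le\nu\|p-q\|,\qquad \|z_i-f\|\le\nu\|b_i-q\|\quad(i=1,2).\tag{7}$$

**Lemma 3.** *Some fork also satisfies*
$$\|e-z_1\|\le\nu\|p-b_1\|,\quad \|e-z_2\|\le\nu\|p-b_2\|,\quad \|z_1-z_2\|\le\nu\|b_1-b_2\|.\tag{8}$$

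*Proof.* Write $\theta^\pm=\theta^\pm(p)$. If $\theta^-=\theta^+$, then $p\in\partial\Omega$. Take $q=z(r_i)=p$. Then $f=e$ and $u_2=-u_1$, so (8) follows from (7).

Otherwise, for small $\varepsilon>0$, consider the parameter triangle
$$\Delta_\varepsilon=\{(\theta_1,\theta_2):\theta^-\le\theta_2,\ \ \theta_2+\varepsilon\le\theta_1\le\theta^+\}.$$
Each parameter gives a fork with $q=L_{\theta_1}\cap L_{\theta_2}$. The target lies in the wedge $q+\operatorname{cone}(u_1,u_2)$ and touches both of its sides, while $p$ lies in the opposite wedge. Hence $q\in K(p)$ and $q\in\operatorname{conv}\{p,b_1,b_2\}$. The points $q,f,b_i,z_i$ are continuous on $\Delta_\varepsilon$.

We first show that at least one inequality in (8) holds at each parameter. Put $(x_0,x_1,x_2)=(p,b_1,b_2)$ and $(y_0,y_1,y_2)=(e,z_1,z_2)$. Write $q=\sum\lambda_ix_i$ as a convex combination. As in the standard proof of Kirszbraun's theorem, the variance identity and (7) give
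$$\sum_{i<j}\lambda_i\lambda_j\|y_i-y_j\|^2\le\sum_i\lambda_i\|y_i-f\|^2\le\nu^2\sum_i\lambda_i\|x_i-q\|^2=\nu^2\sum_{i<j}\lambda_i\lambda_j\|x_i-x_j\|^2.$$
This proves the assertion if at least two weights are positive. If $\lambda_i=1$, then $f=y_i$, and the assertion follows directly from (7).

Let $C_1,C_2,C_3\subset\Delta_\varepsilon$ be the closed sets on which the three inequalities hold, with $\nu$ relaxed to $\nu/\cos(\varepsilon/2)$ in the third. These sets cover $\Delta_\varepsilon$. By (7) and the triangle inequality, each contains one side:

- If $\theta_1=\theta^+$, then $q\in[p,b_1]$, so the parameter lies in $C_1$.
- If $\theta_2=\theta^-$, then $q\in[p,b_2]$, so it lies in $C_2$.
- If $\theta_1-\theta_2=\varepsilon$, then $\|b_1-b_2\|\ge\cos(\varepsilon/2)(\|b_1-q\|+\|b_2-q\|)$, so it lies in $C_3$.

The three sets have a common point, by the covering form of Sperner's lemma. Indeed, otherwise the normalized distances to them, read as barycentric coordinates, would map the triangle continuously into its boundary and each side into itself. The restriction to the boundary would have degree one, which is impossible.

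Finally, let $\varepsilon\to0$ and pass to a subsequence along which $q,r_i,\theta_i$ converge. The limit is a fork satisfying (8). ∎

Fix this fork. The next lemma shows that the arc threatened by $E$ lies between the two points where the routes from $q$ touch the target.

**Lemma 4.** *For this fork,*
$$r_1\le s_2<a<s_1\le r_2+\ell,\qquad \|z_i-f\|=\nu\|b_i-q\|\quad(i=1,2).\tag{9}$$
*Moreover, $f\in H_\theta\setminus L_\theta$ for every element $(s,\theta)$ with $s_2\le s\le s_1$.*

*Proof.* Apply the unrolling map with both elements equal to $(r_1,\theta_1)$. It fixes $p$ and sends $z(s_1)$ to $b_1$. Since $e$ sees $s_1$,
$$0<d_X(e,z_1)=\|e-z_1\|\le\nu\|p-b_1\|\le\nu\rho_p(s_1).$$
Both $a$ and $s_1$ lie in $A$, so $s_1>a-\ell$. If $s_1\le a$, then (2) would give $B_d<0$. Thus $s_1>a$, and symmetrically $s_2<a$.

It follows that $J_1$ and $J_2$ are disjoint, with $s_1=\min J_1$ and $s_2=\max J_2$. Hence
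$$\rho_f(s_1)=\nu(s_1-m(q)),\qquad \rho_f(s_2)=\nu(M(q)-s_2).\tag{10}$$
Each defining inequality is strict somewhere in its interval. By convexity, the right derivative of $\rho_f$ at $s_1$ is less than $\nu$, and its left derivative at $s_2$ exceeds $-\nu$. Thus $f\notin\Omega$, and $|c_f|<\nu$ at every element over $[s_2,s_1]$. This proves the last assertion of the lemma and, with (10), the equalities in (9).

By symmetry, it remains to exclude $s_2<r_1$. Suppose that this holds. By (2), $r_1<a<r_2+\ell$, so $r_1\in(s_2,s_1)$ and $f\in H_{\theta_1}$.

We must have $s_1\le r_2+\ell$. Otherwise $f$ would also lie in $H_{\theta_2+2\pi}$, although $\theta_2+2\pi-\theta_1>\pi$. Therefore $M(q)-s_1$ is the length of a route from $q$ to $z_1$, and
$$M(q)-s_1\ge\langle u_1,z_1-q\rangle=r_1-m(q)+\langle u_1,v\rangle,\qquad v:=z_1-z(r_1).$$
Since $r_1\in A\setminus J_2$, we also have $\rho_f(r_1)>\nu(M(q)-r_1)$. Let $w$ be the unit vector from $z(r_1)$ toward $f$. These two inequalities and (10) give
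$$\langle w,v\rangle\ge\|f-z(r_1)\|-\|f-z_1\|>\nu\langle u_1,v\rangle.\tag{11}$$

Write $w=\cos\chi\,u_1+\sin\chi\,n_{\theta_1}$, and let $\omega=\arccos\nu$. Since $|c_f(r_1,\theta_1)|<\nu$, we may take $\omega<\chi<\pi$. For each element $(s,\theta_1+\beta)$ with $r_1\le s\le s_1$ and $\beta\ge0$, the supporting line separates $f$ from $z(r_1)$ and does not contain $f$. Hence $\sin(\chi+\beta)=\langle w,n_{\theta_1+\beta}\rangle>0$, and by continuity $\chi+\beta<\pi$. Consequently,
$$\langle w-\nu u_1,\tau_{\theta_1+\beta}\rangle=\cos(\chi+\beta)-\nu\cos\beta\le\cos(\omega+\beta)-\cos\omega\cos\beta\le0.$$
Integrating over $s\in[r_1,s_1]$ gives $\langle w-\nu u_1,v\rangle\le0$, which contradicts (11). ∎

**Theorem 3.** *If $B_w<0$, then $E$ wins in bounded time, even with a sufficiently small positive observation delay.*

*Proof.* **Step 1: a map from defender positions to attacker positions.** By (7), (8) and Kirszbraun's theorem, there is a $\nu$-Lipschitz map $\Phi:\mathbb R^2\to\mathbb R^2$ with
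$$\Phi(p)=e,\qquad \Phi(q)=f,\qquad \Phi(b_i)=z_i.$$
The equalities in (9) force $\Phi$ to map $[q,b_i]$ affinely onto $[f,z_i]$.

Let $\Psi$ be the unrolling map of the fork. Let $\Pi$ retract $\tilde X$ onto $Z(p)$ and then collapse the boundary tails beyond $s_2-\ell$ and $s_1$ to their endpoints. Set $Y=\Phi\circ\Psi\circ\Pi$.

We modify $Y$ on the closed, possibly degenerate, part $N$ of $K(p)$ bounded by the segments $[q,z(r_i)]$ and the arc $z([r_2,r_1])$. There we replace $Y$ by $\mathbf{Proj}_T\circ Y$, where $T=\operatorname{conv}\{f,z_1,z_2\}$. The frontier of $N$ in $\tilde X$ lies in the two segments, which are already mapped into $T$. Thus $Y$ remains $\nu$-Lipschitz.

The map $Y$ is bounded. It still satisfies $Y(p)=e$, because $p\in N$ only when $p=q$, and then $e=f$. On the boundary it has the following properties:

- $Y(z(s))\in T$ for every $s$.
- $Y(z(s))=z_1$ for $s\ge s_1$, and $Y(z(s))=z_2$ for $s\le s_2-\ell$.
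- For $r_1\le s\le s_1$, the point $Y(z(s))$ lies on $[f,z_1]$ at distance $\nu(s_1-s)$ from $z_1$.
- For $s_2-\ell\le s\le r_2$, it lies on $[f,z_2]$ at distance $\nu(s+\ell-s_2)$ from $z_2$.

**Step 2: using the spare speed.** Let $C=T\cap\Omega$ and $\kappa=\gamma-\nu$. Define $G(t,x)$ by moving $Y(x)$ a distance $\kappa t$ toward $\mathbf{Proj}_CY(x)$, stopping on arrival. For fixed $t$, this operation is the proximal map of the convex function $\kappa t\operatorname{dist}(\cdot,C)$, so it is 1-Lipschitz. Hence $G(t,x_P(t))$ starts at $e$ and has speed at most $\nu+\kappa=\gamma$.

We claim that, as points of the plane,
$$G(t,x)\ne x\quad\text{whenever}\quad G(t,x)\in\Omega\ \text{ and }\ 0<\kappa t\le\operatorname{dist}(Y(x),C).\tag{12}$$
Suppose otherwise. Then $x=z(s)$ for some $s$, and $Y(x)\in T\setminus\Omega$. In particular, $s_2-\ell<s<s_1$. Also $G(t,x)\in T\cap\Omega=C$, so $G(t,x)=\mathbf{Proj}_CY(x)$.

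By Lemma 4, $T\setminus\Omega$ is the region between $f$ and the simple arc $z([s_2,s_1])$. Therefore $\mathbf{Proj}_C$ maps $T\setminus\Omega$ into this arc. Since $s_1-s_2<\ell$, either $s$ or $s+\ell$ belongs to $[s_2,s_1]$.

In the first case, $s\ge r_1$ by (9). The segment $[Y(x),z_1]$ then has length $\nu(s_1-s)$. Its projection onto $C$ runs along the arc from $z(s)$ to $z_1$, so it has length at least $s_1-s>0$. This is impossible, because projection does not increase length. The second case is symmetric, and (12) follows.

**Step 3: entry without capture.** For the moment, ignore meetings before entry. Given a path of $P$, let $t_0$ be the first time at which $G(t,x_P(t))\in\Omega$. This time is uniformly bounded because $Y$ is bounded, and $t_0\ge\operatorname{dist}(e,\Omega)/\gamma$. Moreover, $\kappa t_0\le\operatorname{dist}(Y(x_P(t_0)),C)$, since otherwise $C$ would have been reached earlier.

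All pairs $(t_0,x_P(t_0))$ thus lie in one compact set on which (12) applies. So there is an $\eta>0$, independent of the path, with
$$\|G(t_0,x_P(t_0))-x_P(t_0)\|\ge2\eta.$$
Let $E$ wait for time $\eta$ and then play
$$x_E(t)=G\big(t-\eta,\ x_P(t-\eta)\big).$$
Against every path, she enters $\Omega$ at time $t_0+\eta$, at distance at least $\eta$ from $P$.

Finally, suppose that some path of $P$ meets her earlier. Since he is faster, he could stay with her from then until entry. The delay allows this continuation to be defined successively on intervals of length $\eta$. It contradicts the separation at entry, so no earlier meeting is possible. ∎

## V. Analytical Derivation of the Barrier for a Square Target

The following example shows that neither $B_d$ nor $B_r$ can replace $B$.

**Example 1.** Let $\Omega=[-1,1]^2$ and $\gamma=1/2$. Take $p=(0,-1-h_P)$ and $e=(0,1+h_E)$, with $h_P>\sqrt{15}$ and $h_E>0$. Put $R=\sqrt{h_P^2+1}$.

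The attacker sees only the top side. The two shortest routes from $p$ to $(\xi,1)$ around opposite sides have lengths $R+3\pm\xi$. Minimizing over $|\xi|\le1$ gives
$$B_d\ge0\iff h_E\ge h_d:=\frac{R+3}{2},\qquad B_r\ge0\iff h_E\ge h_r:=\sqrt{\frac{(R+4)^2}{4}-1}.$$
We claim that the true winning condition is
$$P\text{ wins}\iff h_E\ge h^*:=\frac{h_P+\sqrt{15}}2.$$
Here $h_d<h^*<h_r$. The first inequality follows from $R-h_P<4-\sqrt{15}$, and the second from $\sqrt{15}\,h_P+1<4R$. Only the contested range $h_d\le h_E<h_r$ needs proof. Set
$$q^*=(0,-1-\sqrt{15}),\qquad f^*=(0,1+\sqrt{15}).$$

Suppose that $h_E\ge h^*$. The ball in (6) for the waypoint $q^*$ lies at height at least $\sqrt{15}$ above the top side. By convexity and symmetry, $g(q^*,\cdot)$ attains its minimum on the vertical axis. At height $h\ge\sqrt{15}$ on that axis, it equals $2\sqrt{h^2+1}-8\ge0$. Thus $B_w\ge0$.

Suppose instead that $h_E<h^*$. Let $S(x)=f^*-(x-q^*)/2$, and answer each $q\in K(p)$ with $f=S(q)-(0,h^*-h_E)$. This point lies above the top side, and $\|f-e\|=\|q-p\|/2$.

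For either bottom corner $w$, the point $b=2w-q^*$ satisfies $\|b-w\|=4$, and $S(b)=-w$ is the opposite top corner. Hence
$$\|f+w\|<\|S(q)-S(b)\|\le\tfrac12\big(\|q-w\|+4\big).$$
The right side is half the length of the route from $q$ through $w$ to $-w$. So $g(q,f)<0$ for every $q$, and $B_w<0$.

**Remark 1.** For $h_d\le h_E<h^*$, the attacker wins although she cannot reach any point of the target before the defender. For $h^*\le h_E<h_r$, the defender wins although the attacker outruns each route chosen in advance.

## VI. Conclusion

We have determined the winning sets, and winning strategies for both players, in the planar defense of an arbitrary impermeable convex body against a slower attacker. The defender never needs more than one waypoint before committing to a route. When all waypoints fail, the attacker's replies yield a single contraction that defeats every defense.

The result concerns the Game of Kind with point capture and one defender. The Games of Degree, positive capture radii, and targets in higher dimensions are left for future work.
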